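# Anything Goes: Network Architecture and Bayesian Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what Bayesian rationality implies about the relative performance of social networks in the model of Gale and Kariv (2003). Fix $n$ agents. Assign to every unlabeled, strongly connected network an arbitrary efficiency in $[0,1]$ and an arbitrary waiting time of at least $2n$ periods. We construct a single environment, with two states, finitely many actions and conditionally i.i.d. signals, that realizes all the efficiencies to within any given $\varepsilon$ and all the waiting times to within $2n$ periods. In particular, any one architecture can capture almost the whole value of the agents' information while all the others capture almost none. For unrestricted environments we characterize, up to closure, the expected payoffs that can arise across all networks over a finite horizon. With two states and two actions, every strict long-run ranking of the strongly connected networks occurs with correlated signals. Every strict ranking of the networks in which two given agents are linked both ways to everyone occurs with conditionally independent signals.

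*Journal of Economic Literature* Classification Numbers: D82, D83, D85

## 1 Introduction

In a model of social learning, agents with the same preferences hold different pieces of information and draw inferences from one another's choices. The early models of Banerjee (1992), Bikhchandani, Hirshleifer and Welch (1992) and Smith and Sørensen (2000) place the agents in a queue. Gale and Kariv (2003), henceforth GK, place them in a network and let them choose repeatedly.

GK's general results rest on two principles. An agent cannot be hurt by learning more (*welfare improvement*), and he can always copy a neighbor (*imitation*). It follows that the members of a connected network earn the same expected payoff in the long run. The principles do not say how high this payoff is or when it is reached. For these questions GK turn to three-person examples, in which the complete network settles quickly and errs often, while incomplete networks take longer and do better. One would like a general theory of such comparisons.

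We show that, for a group of fixed size, no such theory can be derived from Bayesian rationality and the usual assumptions on signals. Throughout, "connected" means strongly connected, and the environment is held fixed while the network varies.

**Efficiency and speed:** Suppose there are two states, finitely many actions and conditionally i.i.d. signals. Then relabeling the agents cannot matter. Subject to this symmetry, the long-run efficiencies of the connected networks can be prescribed freely, to any accuracy. So can the dates at which they are attained, to within $2n$ periods, provided the prescribed dates are at least $2n$. This is the main result (Theorem 3). The numbers of actions and signals are large and depend on what is prescribed.

**The two principles are exhaustive:** Welfare improvement and imitation can be applied across networks as well as within one. Over a finite horizon, every array of payoffs that satisfies the resulting inequalities strictly is generated exactly by some environment, with no restriction on states or signals (Theorem 2).

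**Two actions:** Suppose agents simply guess a binary state. With correlated signals, every strict ranking of the connected networks by long-run accuracy occurs (Theorem 5). With conditionally independent, non-identical signals, the same holds among the networks in which two given agents observe, and are observed by, everyone (Theorem 6).

These results play the role for network comparisons that the theorems of Sonnenschein (1973), Mantel (1974) and Debreu (1974) play for excess demand. Their common source is that a link changes the belief at which an agent acts, and hence which part of his information his action reveals.

Section 2 describes the model. Sections 3, 4 and 5 treat general environments, conditionally i.i.d. signals and two actions. Section 6 discusses related work and limitations. Section 7 contains the proofs.

## 2 The model

*The agents.* The set of agents is $N=\{1,\dots,n\}$, with $n\ge2$. An *environment* consists of a finite probability space $(\Omega,\mathbf P)$, a finite action set $\mathcal A$, a common payoff function $U:\mathcal A\times\Omega\to\mathbf R$, and signals $\sigma_1,\dots,\sigma_n$ defined on $\Omega$. Agent $i$ sees $\sigma_i$ before date 1.

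The environment is *standard* if payoffs depend only on the action and a state $\theta\in\{0,1\}$, the states are equally likely, and the signals are i.i.d. given $\theta$, with the same finite support in both states.

*The network.* A network $G$ specifies the set $N_i\subseteq N\setminus\{i\}$ of agents whom $i$ observes. It is common knowledge. Let $d(i,j)$ be the length of a shortest path from $i$ to $j$ in which each agent observes the next. The network is *connected* if all these distances are finite. We write $\mathcal G$ for the set of connected networks. Two networks have the same *architecture* if they differ by a permutation of the agents.

*Equilibrium.* At date $t=1,2,\dots$, agent $i$ knows $\sigma_i$ and the actions $X_{js}$ with $j\in N_i$ and $s<t$. In an *equilibrium*, $X_{it}$ is a function of this information that maximizes the conditional expectation of $U$. Let $v_{it}=E[U(X_{it},\cdot)]$.

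**Lemma 1 (GK).** *In every equilibrium, $v_{i,t+1}\ge v_{it}$, and $v_{i,t+1}\ge v_{jt}$ for $j\in N_i$. In a connected network, the $v_{it}$ converge to a limit $v_\infty$ that does not depend on $i$.*

Indeed, both $X_{it}$ and $X_{jt}$ are available to $i$ at date $t+1$, and payoffs are bounded.

Let $v^0$ be the best expected payoff with no information, and $v^*$ the best expected payoff when all signals are pooled. If $v^*>v^0$, the *efficiency* of agent $i$ at date $t$ is
$$e_{it}=\frac{v_{it}-v^0}{v^*-v^0}\in[0,1].$$

## 3 General environments

To compare agents in different networks, we record whose actions they have seen, whose actions those agents had seen, and so on. The *view* of agent $i$ at date $t$ in network $G$ is defined recursively by
$$\tau_i^G(t)=\bigl(i,\ \{\tau_j^G(s):j\in N_i,\ 1\le s<t\}\bigr).$$
The notion is borrowed from distributed computing (Yamashita and Kameda, 1996). For a view $\tau=(i,C)$, call $i$ its *owner* and the members of $C(\tau)=C$ its *components*.

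Write $\rho\prec\tau$ if either

- $\rho\in C(\tau)$, or
- $\rho$ and $\tau$ have the same owner and $C(\rho)\subsetneq C(\tau)$.

The first case expresses imitation and the second welfare improvement. The *size* $|\tau|=1+\sum_{\rho\in C(\tau)}|\rho|$ increases strictly along $\prec$.

**Theorem 2.** *Fix a horizon $\bar t$. Let $\mathcal V$ be the set of views at dates $t\le\bar t$ in all networks on $N$, connected or not.*

*(a) In any environment, if ties are broken by a fixed ordering of the actions, there is a function $f:\mathcal V\to\mathbf R$, weakly increasing along $\prec$, such that in every network $G$*
$$v_{it}=f(\tau_i^G(t))\qquad\text{for all } i \text{ and all } t\le\bar t.\tag{1}$$

*(b) If $f:\mathcal V\to\mathbf R$ is strictly increasing along $\prec$, there is an environment in which (1) holds in every equilibrium of every network.*

Adding a small multiple of the size makes a weakly increasing function strictly increasing. So the conditions in (a) describe exactly the closure of the set of attainable payoff arrays.

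### 3.1 An example

Compare the three-person circle with the complete network. At date 2, an agent's view in the circle lies below his view in the complete network, so the complete network is at least as good in every environment.

At date 3 the comparison is lost. Any view that lies below a view of the complete network, directly or through a chain, has only views of the complete network as components. A date-3 view in the circle has a component of another kind, namely the view of a neighbor who has seen just one action. By Theorem 2, the circle at date 3 can outperform the complete network at every date up to $\bar t$.

### 3.2 Views in connected networks

In a connected network everyone has a neighbor, so the depth of a view determines its date. A view also determines its owner's earlier views. By induction, $\tau_i^G(t)$ determines $N_j$ whenever $d(i,j)\le t-2$. Hence
$$\text{among connected networks, a view of date at least } n+1 \text{ determines the network.}\tag{2}$$

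## 4 Conditionally i.i.d. signals

The environment behind Theorem 2 uses signals that are informative only in combination. One might expect conditional independence to restore some order among the connected networks. It does not, even when the agents are ex ante identical.

**Theorem 3.** *Let $w:\mathcal G\to[0,1]$ and $T:\mathcal G\to\{2n,2n+1,\dots\}$ be any functions that depend only on architecture, and let $\varepsilon>0$. There is a standard environment, with $v^*>v^0$, such that for every $G\in\mathcal G$, every equilibrium of $G$ and every agent $i$,*
$$e_{it}\le\varepsilon\quad\text{for } t\le T(G),\qquad\qquad |e_{it}-w(G)|\le\varepsilon\quad\text{for } t\ge T(G)+2n.$$

**Corollary 4.** *Let $n\ge3$ and $\varepsilon>0$. Each of the following holds, among connected networks, in some standard environment.*

*(a) A given architecture has long-run efficiency at least $1-\varepsilon$, and every other has long-run efficiency at most $\varepsilon$.*

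*(b) Long-run payoffs rank the architectures in a given strict order.*

*(c) Every additional link strictly lowers long-run efficiency, from at least $1-\varepsilon$ in the directed circle to at most $\varepsilon$ in the complete network.*

To obtain these, take $w$ to be an indicator, a rescaled rank, or a decreasing affine function of the number of links, and take the error in Theorem 3 small enough. Since $T$ is chosen independently of $w$, there is also no necessary trade-off between speed and efficiency.

The conclusion of Theorem 3 survives small perturbations of the probabilities and payoffs, with $2\varepsilon$ in place of $\varepsilon$. There are finitely many sets of signal profiles, and an action that is strictly suboptimal given one of them remains so. Every equilibrium of a nearby environment is therefore an equilibrium of the original one.

The idea of the proof is as follows. A signal contains a long string of digits of rapidly decreasing importance. Because the action set is finite, an action reveals only the leading digits of the agent's belief. How many it reveals depends on how finely the actions are spaced near that belief. We arrange the spacing so that *the number of digits an agent reveals encodes his view*. His observers' beliefs then encode their own views, and before long every belief identifies the whole network. From then on different networks occupy different regions of the belief space, and we can decide separately for each whether the last digits are ever revealed. Almost all the value of information lies in decisions that require those last digits.

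## 5 Two actions

In a *guessing environment* there are two equally likely states, the actions are 0 and 1, and the payoff is 1 if the action equals the state and 0 otherwise. Then $v_\infty$ is the long-run probability of a correct guess.

**Theorem 5.** *For every strict ranking of $\mathcal G$, there is a guessing environment, with signals that may be correlated given the state, in which $v_\infty$ ranks the networks in that order in all equilibria.*

With conditionally independent signals and only two actions, the device of Section 4 is unavailable. We can still obtain every ranking within a large class of networks. Let $n\ge3$, and let $\mathcal H$ be the set of networks in which two given agents, the *hubs*, observe and are observed by everyone else. The links among the other $n-2$ agents are arbitrary. The complete network belongs to $\mathcal H$.

**Theorem 6.** *Let $w:\mathcal H\to\mathbf R$ and $\varepsilon>0$. There is a guessing environment with conditionally independent signals, not necessarily identically distributed, and there are constants $b_0$ and $b_1>0$, such that*
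$$|v_\infty-b_0-b_1w(G)|\le b_1\varepsilon$$
*in every equilibrium of every $G\in\mathcal H$. In particular, every strict ranking of $\mathcal H$ occurs.*

When the hubs disagree, their actions almost cancel. The other agents then act on their own weak signals, in a way that depends on the links among them. Their actions decide whether a nearly indifferent hub holds out for one more period, and so whether the other hub learns how strong his signal is.

## 6 Discussion

The closest paper is Noguchi, Sato, Shimizu and Sugano (2026). In their model agents act once, in sequence, with two actions, conditionally independent signals and possibly different priors. They show that a network is uniquely best for the last agent in some environment if and only if that agent observes all his predecessors. Their proof uses weak "probe" signals and rare "test" signals, and our proof of Theorem 6 has ingredients of both kinds.

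Our setting differs in that agents share a prior, act forever and influence one another in both directions. Information missed at one date may be recovered later, so a construction must control the entire future. Our conclusions also differ. They prescribe the performance of all the networks under comparison at once, and Theorem 3 does so over the full range of efficiency, together with timing, for identically distributed signals.

It has long been known that less observation can help. GK's examples show it, as does Sgroi (2002) in the sequential model. Mueller-Frank (2013) studies how network structure affects aggregation and speed in a general model of repeated choice, and Rosenberg, Solan and Vieille (2009) establish consensus under general conditions. Dasaratha and He (2019) compare networks quantitatively for Gaussian signals and belief-revealing actions.

Mossel, Sly and Tamuz (2014, 2015) show that large networks of suitable shape learn the state. They fix the environment and let $n$ grow, whereas we fix $n$ and vary the environment, so there is no conflict. Theorem 3 shows that positive comparisons of connected networks must rely on some such further restriction.

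Our constructions are not meant to be realistic. The environment in Theorem 3 has very many actions and signals, and the value of information is concentrated on rare events with high stakes. The differences in accuracy in Theorems 5 and 6 may be very small. We have not determined whether Theorem 6 extends to all connected networks, or how many actions Theorem 3 really needs.

## 7 Proofs

### 7.1 Proof of Theorem 2

(a) For a view $\tau$ owned by $i$, define $X_\tau$ recursively as the first optimal action given $\sigma_i$ and $(X_\rho)_{\rho\in C(\tau)}$. By induction, $X_{it}=X_{\tau_i^G(t)}$ in every network. Put $f(\tau)=E[U(X_\tau,\cdot)]$. If $\rho\prec\tau$, then $X_\rho$ is a function of the information on which $X_\tau$ is based, so $f(\rho)\le f(\tau)$.

(b) The construction uses one-time pads (Shannon, 1949). Let $\xi_\rho$, $\rho\in\mathcal V$, be independent uniform signs. The signal of agent $i$ is the list of *keys*
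$$\xi_\rho\prod_{\rho'\in C(\rho)}\xi_{\rho'},\qquad \rho \text{ owned by } i.$$
The components of a view owned by $i$ are owned by others. So $i$'s keys, together with the signs of the views owned by others, are independent and uniform. This has the following consequence.

> $(\ast)$ Suppose $i$ sees his keys and the signs of a fixed set $C$ of views owned by others. Then he knows $\xi_\rho$ if $\rho\in C$, or if he owns $\rho$ and $C(\rho)\subseteq C$. Every other sign is conditionally uniform.

An action is a pair $(\rho,x)\in\mathcal V\times\{-1,1\}$. It pays $f(\rho)$ if $x=\xi_\rho$ and $f(\rho)-2D$ otherwise, where $D>\max f-\min f$.

We claim that an agent with view $\tau$ chooses $(\tau,\xi_\tau)$. By induction he has seen exactly the signs of $C(\tau)$. By $(\ast)$ he knows $\xi_\rho$ if $\rho=\tau$ or $\rho\prec\tau$, and any bet on another sign is worth less than $\min f$. Since $f$ is strictly increasing, $(\tau,\xi_\tau)$ is his unique best action. It pays $f(\tau)$. ∎

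### 7.2 Proof of Theorem 3

We first describe a protocol for exchanging digits. We then build an environment in which Bayesian agents follow it.

**Step 1: The protocol.** Consider connected networks $\Gamma$ on a set of *roles* $\{1,\dots,n\}$. Take all views $\tau_r^\Gamma(t)$ with $\Gamma\in\mathcal G$ and $t<T(\Gamma)$. Number them $1,\dots,K-1$ so that views of earlier dates get smaller numbers, and let $\kappa(\tau)$ be the number of $\tau$.

Suppose each $\Gamma$ has been declared *open* or *closed*. The *resolution* of role $r$ at date $t$ in $\Gamma$ is
$$k(r,t)=\begin{cases}0&\text{if } t\le0,\\ \kappa(\tau_r^\Gamma(t))&\text{if } 1\le t<T(\Gamma),\\ K&\text{if } t\ge T(\Gamma)\text{ and }\Gamma\text{ is closed},\\ K+1&\text{if } t\ge T(\Gamma)\text{ and }\Gamma\text{ is open}.\end{cases}$$
For any roles $r,s$ and dates $u<t$,
$$k(s,u)\le k(r,t),\quad\text{with strict inequality if } 1\le t<T(\Gamma).\tag{3}$$
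Define the *counts* $h_s(r,t)=k(s,t-d(r,s))$, and put
$$t^*(\Gamma)=T(\Gamma)+\min_r\max_s d(r,s).$$
Call a date $t\ge1$ *active* if $\Gamma$ is closed or $t<t^*(\Gamma)$.

Each role $s$ has digits $x_{1,s},\dots,x_{K+1,s}\in\{-1,1\}$. Digit $x_{k,s}$ occupies position $n(k-1)+s$, so the $k$-th digits of all roles form the $k$-th block of $n$ positions. At an active date $t$, the *message* of role $r$ is the word $y$ of $k(r,t)$ blocks given by
$$y_{k,s}=\begin{cases}x_{k,s}&\text{if } k\le h_s(r,t),\\ 0&\text{otherwise.}\end{cases}$$
By (3), role $s$ has exactly $h_s(r,t)$ nonzero entries, and they come first among its entries.

**Lemma 7.** *Fix the declaration of open and closed networks. Among all messages, over all networks, roles, active dates and digit values, none is a proper prefix of another.*

*Proof.* Suppose that a message $y$ of $(\Gamma,r,t)$ is a proper prefix of a message $y'$ of $(\Gamma',r',t')$.

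Suppose first that $t<T(\Gamma)$. By (3), the last block of $y$ is nonzero only at role $r$. All of a sender's own entries are nonzero, so $r'=r$. Each role $s\ne r$ has a zero in that block, so it has the same count in $y$ and $y'$, and this count is below $K$.

If all these counts vanish, then $t=t'=1$. Otherwise the largest is the number of a view of date $t-1$, and likewise of date $t'-1$, so again $t=t'$. In both networks, the neighbors of $r$ are the roles whose counts are numbers of views of date $t-1$. Those views determine the neighbors' earlier views. Hence $\tau_r^\Gamma(t)=\tau_r^{\Gamma'}(t)$.

Moreover $t<T(\Gamma')$. This is automatic if $t\le n$, and otherwise $\Gamma'=\Gamma$ by (2). So $y$ and $y'$ have the same length, a contradiction.

Now suppose that $t\ge T(\Gamma)$. Then $y$ has $K$ blocks and $y'$ has $K+1$. Thus $\Gamma$ is closed, $\Gamma'$ is open, and $T(\Gamma')\le t'<t^*(\Gamma')$. Let $s$ be farthest from $r'$ in $\Gamma'$, and put $u=t'-d(r',s)$. Then $n+1\le u<T(\Gamma')$. The count of $s$ in $y'$ is $\kappa(\tau_s^{\Gamma'}(u))<K$, so $s$ has the same count in $y$. This view therefore occurs in $\Gamma$, and (2) gives $\Gamma=\Gamma'$, a contradiction. ∎

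**Step 2: Signals.** Fix an integer $L>2/\varepsilon$. We run $L$ versions of the protocol, called *families*. In family $\ell\in\{1,\dots,L\}$, a network $\Gamma$ is open if and only if $w(\Gamma)\ge\ell/L$.

A signal is either blank, or consists of a *label* $(\ell,r)$ and digits $x_{1,r},\dots,x_{K+1,r}$. The *cost* of a blank is 0, and the cost of label $(\ell,r)$ is
$$q_{\ell,r}=(n+1)^{n(\ell-1)+r}.$$
The total cost of at most $n$ signals determines their nonblank labels, with multiplicities. For a set $M$ of roles, write $Q(\ell,M)=\sum_{r\in M}q_{\ell,r}$.

Let $\delta>0$ be small. A label of cost $q$ has probability $\delta^q$ in state 0 and $\delta^q\exp(-q)$ in state 1. The blank has the remaining probability. The log-likelihood ratio of state 1 to state 0 is thus $-q$ for a label, and tends to 0 with $\delta$ for the blank.

Let $J=n(K+1)$, and give position $p\in\{1,\dots,J\}$ the weight $\beta_p=4^{-p}/n$. Write $\pi(z)=1/(1+\exp(-z))$. Given the label and the state, the digits of a signal are independent. The digit in position $p$ equals $x$ with probability $\pi(x\beta_p)$ in state 1 and $\pi(-x\beta_p)$ in state 0. Its log-likelihood ratio is $x\beta_p$. Note that $\sum_p\beta_p<1/(3n)$.

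The agents' signals are drawn independently from this distribution, given the state. For a nonempty set $F$ of signal profiles, let
$$\lambda(F)=\log\frac{\mathbf P(F\mid\theta=1)}{\mathbf P(F\mid\theta=0)}.$$
An agent's *belief* is the value of $\lambda$ on his information set.

**Lemma 8.** *The following holds for all small $\delta$. Let $F$ be a nonempty set of profiles determined by the signals of the agents in $B\subseteq N$. Suppose $|\lambda(F)+Q(\ell,M)|\le1/4$ and $|M|=|B|$. Then $F$ contains a profile in which the agents in $B$ have exactly the labels $(\ell,r)$, $r\in M$.*

*Proof.* Let $Q_F$ be the least total cost on $B$ of a profile in $F$. In either state, a configuration of signals on $B$ with total cost $Q$ has probability $\delta^Q$ times a factor with a positive limit as $\delta\to0$. So only the configurations of cost $Q_F$ matter in the limit. Each has a limiting log-likelihood ratio within $1/3$ of $-Q_F$.

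There are finitely many pairs $(B,F)$, so for small $\delta$ they all satisfy
$$|\lambda(F)+Q_F|<1/2.\tag{4}$$
The integers $Q_F$ and $Q(\ell,M)$ must then be equal. A cheapest profile has the stated labels, and it has no blanks on $B$ because $|M|=|B|$. ∎

**Step 3: Actions and payoffs.** Let $y=(y_1,\dots,y_p)$ be a message of family $\ell$, now indexed by position. Let $M(y)$ be the set of roles with a nonzero entry. The *cell* of $(\ell,y)$ is the open interval with radius $\beta_p/2$ and center
$$-Q(\ell,M(y))+\sum_{j\le p}y_j\beta_j.$$
It lies within $1/4$ of the integer $-Q(\ell,M(y))$.

Distinct pairs $(\ell,y)$ have disjoint cells. This is clear if $(\ell,M(y))$ differs. Otherwise, by Lemma 7, the two words first differ at some position $j$, and their partial sums up to $j$ differ by at least $\beta_j$. After the common shift by $-Q$, each cell lies strictly within $\beta_j/2$ of its own partial sum, because $\sum_{j<j'\le p}\beta_{j'}+\beta_p/2\le\beta_j/2$.

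For each family define
$$c_\ell=-Q(\ell,N)-\sum_{p\le J}\beta_p+\beta_J/2.$$
Let $\mathcal C$ consist of $c_1,\dots,c_L$ and the endpoints of all cells. These *cutoffs* are all negative. The actions are the open intervals into which $\mathcal C$ divides the real line, and
$$U(a,\theta)=\sum_{c\in\mathcal C:\ a\text{ lies below }c}\alpha_c\,(\pi(c)-\theta),$$
where the weights $\alpha_c$ are positive. An agent with belief $\lambda$ chooses an interval whose closure contains $\lambda$. His conditional payoff is
$$\sum_{c\in\mathcal C}\alpha_c\,(\pi(c)-\pi(\lambda))^+.\tag{5}$$

Let $W_\ell$ be the event that the agents hold the $n$ labels of family $\ell$, in any order, and all digits equal $-1$. On $W_\ell$ the pooled belief is $c_\ell-\beta_J/2$. Choose $\alpha_{c_\ell}>0$ so that
$$\alpha_{c_\ell}\,E[(\pi(c_\ell)-\theta)\mathbf 1_{W_\ell}]=1/L,\tag{6}$$
and let the remaining weights sum to $\delta$. The environment is now defined, and it is standard.

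**Step 4: Equilibrium follows the protocol.** Fix $G\in\mathcal G$ and an equilibrium, and write $t^*=t^*(G)$. Let $B_{it}=\{j:d(i,j)<t\}$. By induction, the information of $i$ at date $t$ is determined by the signals in $B_{it}$.

Call a profile *$\ell$-regular on $B$* if the agents in $B$ hold distinct labels of family $\ell$. Given a profile that is $\ell$-regular on $B_{it}$, extend its assignment of roles to a permutation of $N$. This carries $G$ to a network $\Gamma$ on roles and $i$ to a role $r$.

Since $\Gamma$ has the architecture of $G$, it has the same $T$ and $t^*$, and it is open if and only if $G$ is. The counts and the message of $(\Gamma,r,t)$ do not depend on the extension. Indeed, for $t\ge n$ we have $B_{it}=N$, and for $t<n$ the counts are determined by views that involve only agents in $B_{it}$.

**Lemma 9.** *Let the profile be $\ell$-regular on $B_{it}$, with role set $M$. If $G$ is open in family $\ell$, suppose that $t\le t^*$.*

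*(a) Every profile in $i$'s date-$t$ information set has the same set of labels on $B_{it}$.*

*(b) His belief is $-Q(\ell,M)+\sum x_p\beta_p$, where the sum covers all his own digits and the first $h_s(r,t)$ digits of each role $s\ne r$.*

*(c) If $t$ is active and his message is $y$, his action is the part of the cell of $(\ell,y)$ that lies above $c_\ell$.*

*Proof.* We use induction on $t$. For $j\in N_i$ and $u<t$ we have $B_{ju}\subseteq B_{it}$, and $u$ is active. So $X_{ju}$ is the action that (c) associates with a message $y_{ju}$, and $|M(y_{ju})|=|B_{ju}|$.

(a) Take any profile in $i$'s information set. There $j$ takes the same action at date $u$, so his belief lies in the closure of the cell of $(\ell,y_{ju})$. By Lemma 8, his information set contains a profile whose labels on $B_{ju}$ are $(\ell,s)$, $s\in M(y_{ju})$. By (a) at date $u$, all profiles in that information set have these labels, including the one we took. Since $B_{it}=\{i\}\cup\bigcup_{j\in N_i}B_{j,t-1}$ and $i$ knows his own label, (a) follows.

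(b) By (a), every profile in $i$'s information set is $\ell$-regular on $B_{it}$. On such profiles, his neighbors' earlier actions and messages determine each other. So the information set consists exactly of the profiles with the given set of labels on $B_{it}$, the given signal of $i$, and the given messages $y_{ju}$.

Partition this set according to the assignment of labels to the agents in $B_{it}$. An assignment fixes the length and the nonzero positions of every message. Each nonempty part is therefore obtained by fixing the assignment, the digits of $i$, and the digits displayed in the messages, and leaving everything else free. Weights depend on roles and not on agents, so all parts have the same log-likelihood ratio. It equals $-Q(\ell,M)$ plus the contribution of the fixed digits. Their union has this ratio too.

Finally, the number of displayed digits of a role $s\ne r$ is
$$\max_{r'\in N_r,\ u<t}k(s,u-d(r',s))=k(s,t-d(r,s))=h_s(r,t),$$
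with neighbors and distances taken in $\Gamma$. (At $t=1$ nothing is displayed and $h_s(r,1)=0$.)

(c) Let $y$ have length $p$. By (b), the belief differs from the center of the cell only through $i$'s own digits in positions after $p$. These contribute less than $\beta_p/3$ in absolute value, so the belief lies in the cell.

At an active date, some role $s\ne r$ has count at most $K$. In a closed network this holds for every $s$, and in an open network it holds for the farthest one. So at least one of the $J$ digits is missing from the sum in (b), and the belief is at least $-Q(\ell,N)-\sum_p\beta_p+\beta_J>c_\ell$. No cutoff other than $c_\ell$ can lie in the cell, which proves (c). ∎

**Step 5: Efficiency.** Below, constants in $O(\cdot)$ do not depend on $\delta$, the network, the equilibrium or the date. Let $\Pi$ be the probability of state 1 given all signals.

Outside $W_\ell$, the pooled belief can be below $c_\ell$ only if the total cost exceeds $Q(\ell,N)$. A smaller cost is excluded by (4). An equal cost means that the profile is $\ell$-regular on $N$ with some digit equal to $+1$, and then the belief exceeds $c_\ell$.

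Profiles of larger cost have probability $O(\delta^{Q(\ell,N)+1})$, while (6) gives $\alpha_{c_\ell}=O(\delta^{-Q(\ell,N)})$. Therefore
$$\alpha_{c_\ell}\,E[(\pi(c_\ell)-\Pi)^+\mathbf 1_{W_\ell^c}]=O(\delta).\tag{7}$$
By (5), (6) and (7), $v^*=1+O(\delta)$. All cutoffs are negative, so $v^0=0$.

Actions are functions of the signals, so $\theta$ may be replaced by $\Pi$ in computing $v_{it}$. Then (6) and (7) give
$$v_{it}\le\frac1L\,\#\{\ell: X_{it}\text{ lies below }c_\ell\text{ at some profile in }W_\ell\}+O(\delta).$$
By Lemma 9(c), family $\ell$ is counted only if $G$ is open in it and $t\ge t^*>T(G)$. The network $G$ is open in $\lfloor Lw(G)\rfloor$ families. So $v_{it}=O(\delta)$ for $t\le T(G)$, and $v_{it}\le\lfloor Lw(G)\rfloor/L+O(\delta)$ for all $t$.

For the lower bound, let $i^*$ minimize $\max_j d(i,j)$. Consider date $t^*$ and a profile in $W_\ell$, where $G$ is open in family $\ell$. All the counts of $i^*$ equal $K+1$, so by Lemma 9(b) his belief is the pooled belief. By (5) and (6),
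$$v_{i^*t^*}\ge\lfloor Lw(G)\rfloor/L.$$
By Lemma 1, every agent earns at least this much from date $t^*+n-1$ on, and $t^*+n-1<T(G)+2n$. Since $1/L<\varepsilon/2$, the theorem follows for small $\delta$. ∎

### 7.3 Proof of Theorem 5

Take the views of connected networks at dates up to $n+2$. Number them by $g$ in order of date. Within each date before $n+2$, order them by size. By (2), each view of date $n+2$ belongs to a single network; order these views by network, from worst to best.

No two views of date $n+2$ are related by $\prec$. If they were, they would have the same owner and share a component of date $n+1$, and so they would coincide. Hence $g$ increases strictly along $\prec$.

Use the signs and keys of Section 7.1 for these views, and let
$$\mathbf P(\theta=1\mid\xi)=\tfrac12+\gamma\sum_\rho2^{g(\rho)}\xi_\rho,$$
with $\gamma>0$ small. In the situation of $(\ast)$, an agent strictly prefers to follow the known sign with the highest number. If that number is $g$, he is correct with probability $\frac12+\gamma2^g$. By induction, up to date $n+2$ each agent follows the sign of his own view.

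We claim that at each later date, each agent in $G$ follows the sign of a fixed date-$(n+2)$ view of $G$. Inductively, he has observed only signs of views of $G$, and any of these that he owns was already known to him. So $(\ast)$ applies. He knows the sign of his own date-$(n+2)$ view. He cannot know the sign of a date-$(n+2)$ view of another network, since by (2) neither that view nor its components of date $n+1$ occur in $G$. This proves the claim.

Thus $v_\infty=\frac12+\gamma2^{g(\tau)}$ for some date-$(n+2)$ view $\tau$ of $G$, which gives the required ranking. ∎

### 7.4 Proof of Theorem 6

Call the hubs $A$ and $B$, and number the other agents $k=1,\dots,m$. Let $M_k=N_k\setminus\{A,B\}$.

We first work in an additive environment like the one in GK's examples. The signals $\omega_i$ are independent with mean zero, action 0 pays 0, and action 1 pays $S=\sum_i\omega_i$.

**Step 1: A statistic that identifies the network.** Choose $u>0$ so that $\Delta=2^{m+1}u$ satisfies $m\Delta<1/2$, and put $\mu_k=2^ku$. Give each agent $k$ a *grid*, consisting of one point within $u/2$ of $1+ju$ for every odd $j$ with $|j|<2^{m+1}$.

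Let $\zeta_1,\dots,\zeta_m$ be independent and symmetric. With probability $\mu_k/2$, $|\zeta_k|$ is uniform on $k$'s grid. Otherwise it equals the constant in $(0,\mu_k)$ that makes $E|\zeta_k|=\mu_k$. Define
$$s_k=\operatorname{sign}\zeta_k,\qquad I_k=\mathbf 1\Bigl\{\zeta_k>1-\sum_{j\in M_k}\mu_js_j\Bigr\},\qquad Y_G=E\Bigl[\sum_k\zeta_k\Bigm|(s_k,I_k)_{k\le m}\Bigr].$$
The thresholds lie in $1+2u\mathbf Z$ and within $\Delta$ of 1, so $\zeta_k$ never equals its threshold. Clearly $EY_G=0$.

Given the signs, $I_k$ depends only on $\zeta_k$. The conditional mean of $\zeta_k$ is within $\Delta$ of 1 if $I_k=1$, and below $\Delta$ otherwise. Since $m\Delta<1/2$, the largest value of $Y_G$ is attained when all $I_k=1$, an event on which all signs are positive. This value is the sum over $k$ of the average of $k$'s grid points above $1-\sum_{j\in M_k}\mu_j$.

Different sets $M_k$ select different sets of grid points. So the numbers $\max Y_G$, $G\in\mathcal H$, are distinct linear functions of the grid points. We choose the grids so that their values are distinct.

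**Step 2: Matching the target.** Let $\mathcal Y$ be the union of the supports of the $Y_G$. Distributions with distinct maxima are linearly independent. Hence there is $\psi_0:\mathcal Y\to\mathbf R$ with $E\psi_0(Y_G)=w(G)$ for all $G\in\mathcal H$.

For large $R$ and then small $\gamma>0$, the function
$$\psi(y)=\tfrac12+\gamma\,(\psi_0(y)+Ry)$$
is increasing on $\mathcal Y$, with values in $(0,1)$. So there is a finitely supported random variable $x$, independent of the $\zeta_k$, with $\mathbf P(x+y>0)=\psi(y)$ and $\mathbf P(x+y=0)=0$ for all $y\in\mathcal Y$. Because $EY_G=0$,
$$\mathbf P(x+Y_G<0)=\tfrac12-\gamma w(G).\tag{8}$$

**Step 3: The additive environment.** Let $\eta>0$ be small and put $\omega_k=\eta\zeta_k$. The hubs' signals are symmetric, with the following magnitudes:

- $|\omega_B|$ equals $1$, $10$, $20$ with probabilities $3/4$, $1/8$, $1/8$, so that $E|\omega_B|=9/2$;
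- $|\omega_A|$ equals $a$, $6$, $15+\eta x$ with probabilities $1/2$, $4/9$, $1/18$, where $a=2+O(\eta)$ is chosen so that $E|\omega_A|=9/2-\eta$.

By Lemma 1 it suffices to compute the long-run payoff of $B$. At date 1 every agent reveals the sign of his signal. If the hubs agree, $B$ knows the sign of $S$ from then on. Suppose that $\omega_A>0>\omega_B$. The opposite case is its mirror image.

At date 2, agent $k$'s expectation of $S$ is $\eta(\zeta_k-1+\sum_{j\in M_k}\mu_js_j)$, so he chooses $I_k$. Each hub changes his action if and only if he has his smallest magnitude. If either does so, $B$ knows the sign of $S$ from date 3 on.

Suppose neither does. The conditional means of the hubs' magnitudes are then $7+O(\eta)$ and $15$. At date 3, hub $B$ and all agents $k$ choose 0, and so does $A$ if $\omega_A=6$. If $\omega_A=15+\eta x$, then $A$'s expectation of $S$ is $\eta(x+Y_G)$. There are two cases.

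*Case 1: $A$ chooses 1.* Then $B$ learns that $\omega_A=15+O(\eta)$, and so he knows the sign of $S$.

*Case 2: $A$ chooses 0.* Hub $A$ learns nothing from the date-3 actions, since he could predict them. Everyone else's expectation of $\omega_A$ remains at most $7+O(\eta)$. So all choose 0 again, nothing more is revealed, and they choose 0 forever. This is the wrong action exactly when $\omega_A=15+\eta x$ and $\omega_B=-10$, and then $S=5+O(\eta)$.

The hubs have opposite signs and these magnitudes with probability $\frac12\cdot\frac1{18}\cdot\frac18=\frac1{288}$. By (8), in every equilibrium
$$v_\infty=E[S^+]-\tfrac5{288}\bigl(\tfrac12-\gamma w(G)\bigr)+O(\eta).\tag{9}$$

**Step 4: Two states.** Fix $\eta$ so small that the error in (9) is at most $5\gamma\varepsilon/576$. Define a guessing environment as follows. Given the state, the signals are independent. The value $\omega_i$ has probability $\mathbf P(\omega_i)(1+\delta\omega_i)$ in state 1 and $\mathbf P(\omega_i)(1-\delta\omega_i)$ in state 0. For small $\delta$ these are probability distributions, since $E\omega_i=0$.

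Write $\mathbf P'$ for the new measure. For each of the finitely many sets $F$ of profiles,
$$\mathbf P'(F,\theta=1)-\mathbf P'(F,\theta=0)=\delta\,E[S\mathbf 1_F]+O(\delta^3).$$
For small $\delta$, an action that is strictly suboptimal given $F$ in the additive environment is therefore strictly suboptimal in the new one. So every equilibrium of the new environment is an equilibrium of the additive one.

The probability that $X_{it}$ is correct is $\frac12+\delta E[SX_{it}]+O(\delta^3)$, uniformly in the network, the equilibrium and the date. Together with (9), this proves the theorem for small $\delta$, with $b_1=5\gamma\delta/288$. ∎

## References

[1] Banerjee, A. (1992). "A Simple Model of Herd Behavior." *Quarterly Journal of Economics* 107, 797–817.

[2] Bikhchandani, S., D. Hirshleifer and I. Welch (1992). "A Theory of Fads, Fashion, Custom, and Cultural Change as Informational Cascades." *Journal of Political Economy* 100, 992–1026.

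[3] Dasaratha, K. and K. He (2019). "Aggregative Efficiency of Bayesian Learning in Networks." arXiv:1911.10116.

[4] Debreu, G. (1974). "Excess Demand Functions." *Journal of Mathematical Economics* 1, 15–21.

[5] Gale, D. and S. Kariv (2003). "Bayesian Learning in Social Networks." *Games and Economic Behavior* 45, 329–346.

[6] Mantel, R. (1974). "On the Characterization of Aggregate Excess Demand." *Journal of Economic Theory* 7, 348–353.

[7] Mossel, E., A. Sly and O. Tamuz (2014). "Asymptotic Learning on Bayesian Social Networks." *Probability Theory and Related Fields* 158, 127–157.

[8] Mossel, E., A. Sly and O. Tamuz (2015). "Strategic Learning and the Topology of Social Networks." *Econometrica* 83, 1755–1794.

[9] Mueller-Frank, M. (2013). "A General Framework for Rational Learning in Social Networks." *Theoretical Economics* 8, 1–40.

[10] Noguchi, S., H. Sato, K. Shimizu and T. Sugano (2026). "Information Aggregation and Social Networks: Responsiveness and Overturning." arXiv:2607.28921.

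[11] Rosenberg, D., E. Solan and N. Vieille (2009). "Informational Externalities and Emergence of Consensus." *Games and Economic Behavior* 66, 979–994.

[12] Sgroi, D. (2002). "Optimizing Information in the Herd: Guinea Pigs, Profits, and Welfare." *Games and Economic Behavior* 39, 137–166.

[13] Shannon, C. (1949). "Communication Theory of Secrecy Systems." *Bell System Technical Journal* 28, 656–715.

[14] Smith, L. and P. Sørensen (2000). "Pathological Outcomes of Observational Learning." *Econometrica* 68, 371–398.

[15] Sonnenschein, H. (1973). "Do Walras' Identity and Continuity Characterize the Class of Community Excess Demand Functions?" *Journal of Economic Theory* 6, 345–354.

[16] Yamashita, M. and T. Kameda (1996). "Computing on Anonymous Networks: Part I—Characterizing the Solvable Cases." *IEEE Transactions on Parallel and Distributed Systems* 7, 69–89.
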